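\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Optimal Gram--Schmidt processes]{Optimal Gram--Schmidt processes\\ for reduced bases in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Empirical Interpolation Method and the Natural Greedy Algorithm (NGA) of Dereventsov and Webster select vectors one at a time and update a linear projector onto their span by rank-one corrections. The norms of these projectors can grow exponentially. We study how slowly they can be made to grow. Let $\Lambda_n(\X)$ be the best bound on the first $n$ projectors that a deterministic process of this kind can guarantee for all inputs from a real Banach space $\X$. We prove that $\Lambda_n(\X)\le n$, with equality in $L_1[0,1]$ and $C[0,1]$, and that for $1<p<\infty$
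\[
\Lambda_n(L_p[0,1])\asymp\min\big\{n,(p^*n)^{|1/2-1/p|}\big\},\qquad p^*=\max\{p,p/(p-1)\},
\]
with absolute constants. Thus the order in Lewis' projection theorem can be attained sequentially, while the order in the Kadec--Snobar theorem cannot. We also show that an infinite-dimensional space $\X$ is superreflexive if and only if $\Lambda_n(\X)=o(n)$. As an application we obtain a stable version of the NGA. In $L_p$ with $1<p<2$ it solves only scalar equations, and for compact sets with Kolmogorov widths $O(n^{-\alpha})$ its linear approximants have error $O(n^{1/p-1/2-\alpha})$ at every iteration.
\end{abstract}

\maketitle

\section{Introduction}\label{section_introduction}

A reduced basis method replaces a compact set $\F$ in a Banach space $\X$, typically the set of solutions of a parametric PDE, by the span $V_n$ of a few of its elements $f_0,\ldots,f_{n-1}$. The Orthogonal Greedy Algorithm (OGA) takes for $f_n$ the element of $\F$ that is farthest from $V_n$, and its accuracy is well understood (see~\cite{BMPPT,BCDDPW,DPW,W}). In a Hilbert space it is also cheap, because the Gram--Schmidt process supplies the orthogonal projector onto $V_{n+1}$ as a rank-one correction of the projector onto $V_n$. In a general Banach space best approximation is nonlinear, and each iteration requires a minimization for every element of $\F$.

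The Empirical Interpolation Method (EIM) of~\cite{BMNP} avoids this cost in the uniform norm by using interpolation projectors with nested nodes. Dereventsov and Webster~\cite{DW} extended the idea to any norm. Their Natural Greedy Algorithm (NGA) builds each rank-one correction from the norming functional of the current remainder. The weakness of both methods is the size of the resulting projectors $P_n$, which controls the sensitivity to noise and the loss of accuracy in the inequality
\begin{equation}\label{lebesgue}
\n{f-P_nf}\le(1+\n{P_n})\dist(f,V_n).
\end{equation}
For the EIM the sharp bound is $2^n-1$ (see~\cite{MNPP}), and the a priori bound for the NGA in~\cite{DW} is exponential as well. Li, Wang and Zhang~\cite{LWZ} recently achieved linear growth in the uniform norm by exchanging earlier nodes, which gives up the rank-one structure.

Much better projectors exist if the subspace is known in advance. By the theorem of Kadec and Snobar~\cite{KS}, every $n$-dimensional subspace of a Banach space is the range of a projector of norm at most $\sqrt n$. In $L_p$, Lewis~\cite{L} improved this to $n^{|1/2-1/p|}$. These projectors are found separately for each subspace. A Gram--Schmidt process has to commit to each correction before the next vector is known.

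In this paper we determine the cost of this commitment. Denote by $\Lambda_n(\X)$ the best bound on $\n{P_1},\ldots,\n{P_n}$ that a deterministic process of rank-one corrections can guarantee for all input vectors (Definition~\ref{def_process}). We construct a process with $\n{P_n}\le n$ in every real Banach space, and show that
\[
\Lambda_n(L_1[0,1])=\Lambda_n(C[0,1])=n.
\]
For $1<p<\infty$ we construct a process that attains Lewis' order $n^{|1/2-1/p|}$, and we find the sharp dependence on $p$. Finally, we prove a dichotomy: $\Lambda_n(\X)=O(n^{1-\epsilon})$ for some $\epsilon>0$ if $\X$ has an equivalent uniformly smooth norm, and $\Lambda_n(\X)\ge n/40$ for all $n$ otherwise.

For $1<p<2$ our process differs from the NGA in one formula. The NGA pairs the new basis function $g_n$ with $g_n|g_n|^{p-2}$, whereas we pair it with
\[
g_n\,(g_0^2+\dots+g_n^2)^{p/2-1}
\]
and scale $g_n$ so that the pairing equals one. This change reduces exponential growth to the smallest possible order.

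Section~\ref{section_nga} recalls the NGA and states the problem. Section~\ref{section_processes} contains the new processes and the main results, and Section~\ref{section_snga} applies them to reduced bases. The proofs are collected in Appendix~\ref{section_proofs}.

\section{The projectors of the Natural Greedy Algorithm}\label{section_nga}

All spaces are real. Given linearly independent $f_0,f_1,\ldots\in\X$, we write $V_n=\spn\{f_0,\ldots,f_{n-1}\}$. A norming functional of $x\ne0$ is any $F_x\in\X^*$ with $\n{F_x}=1$ and $F_x(x)=\n x$. By a form we mean a bounded, symmetric, nonnegative bilinear form $Q$ on $\X$, and we abbreviate $Q(x)=Q(x,x)$. For $G\in\X^*$ we denote by $G\otimes G$ the form $G(x)G(y)$. For $1<p<\infty$ we put
\[
p'=\frac p{p-1},\qquad p^*=\max\{p,p'\},\qquad \mu=\Big|\frac12-\frac1p\Big|,\qquad \kappa=(p^*-1)^\mu\ge1.
\]

The NGA starts with $\R_0=I$. At step $n$ it selects $f_n\in\F$ maximizing $\n{\R_nf}$ and sets
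\[
g_n=\frac{\R_nf_n}{\n{\R_nf_n}},\qquad \R_{n+1}x=\R_nx-F_{g_n}(\R_nx)\,g_n.
\]
It is shown in~\cite{DW} that $P_n=I-\R_n$ projects onto $V_n$ and that $\n{\R_n}\le R^n$, where $R\in(1,2]$ is determined by the modulus of smoothness
\[
\rho(u)=\sup_{\n x=\n y=1}\frac{\n{x+uy}+\n{x-uy}}2-1.
\]
The convergence estimates of~\cite{DW} contain either this exponential factor or the basis constant of $\{g_n\}$, which is taken there to be finite. Finiteness cannot be guaranteed. By the convergence argument of~\cite{DW} it would make $\{g_n\}$ a Schauder basis of the closed span of $\F$, and some separable spaces have no basis~\cite{E}. Moreover, exponential growth does occur in smooth spaces.

\begin{lemma}\label{lemma_nga}
Let $1<p<\infty$, $p\ne2$. There are $b>1$ and a compact set $\F\subset L_p[0,1]$ for which the NGA gives $\n{\R_n}\ge b^n$ for all $n$.
\end{lemma}

We therefore keep the structure of the algorithm and allow other functionals.

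\begin{definition}[{\bf Gram--Schmidt process}]\label{def_process}
A Gram--Schmidt process in $\X$ is a rule that assigns to every finite linearly independent sequence $(f_0,\ldots,f_{n-1})$ a bounded linear projector $P_n$ from $\X$ onto $V_n$, in such a way that $P_{n+1}-P_n$ has rank one whenever a vector $f_n$ is appended. Here $P_0=0$. For $1\le n\le\dim\X$ we define
\[
\Lambda_n(\X)=\inf_{\text{processes}}\ \sup_{f_0,\ldots,f_{n-1}}\ \max_{k\le n}\n{P_k}.
\]
\end{definition}

We always write $\R_n=I-P_n$. Since $(P_{n+1}-P_n)f_n=\R_nf_n\ne0$, every process has the form
\begin{equation}\label{update}
P_{n+1}x=P_nx+\phi_n(x)\,g_n,\qquad g_n=\frac{\R_nf_n}{\phi_n(f_n)},
\end{equation}
where $\phi_n\in\X^*$ vanishes on $V_n$ and not at $f_n$. Conversely, any such $\phi_n$ defines an admissible step. It follows that $P_kP_n=P_nP_k=P_k$ for $k\le n$. If $h_n\in V_{n+1}$ satisfies $\phi_n(h_n)=1$, then $h_n-g_n\in V_n$, and hence
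\begin{equation}\label{right_update}
g_n=\R_nh_n,\qquad \R_{n+1}x=\R_n\big(x-\phi_n(x)\,h_n\big).
\end{equation}
Note also that $\Lambda_n$ does not increase when we pass to a subspace, and that an equivalent renorming changes it by a factor bounded independently of $n$.

\section{Optimal Gram--Schmidt processes}\label{section_processes}

\subsection{A process for arbitrary Banach spaces}
Our first process uses one norming functional per step, as the NGA does. The functional is taken at a different element of $f_n+V_n$.

\begin{definition}[{\bf Regularized process}]\label{def_regularized}
Set $Q_0=0$ and proceed as follows for $n=0,1,\ldots$
\begin{enumerate}
\item[{\bf Step $n$.}] Find a minimizer $u_n$ of $Q_n(u)+\n u^2$ over $u\in f_n+V_n$, and a norming functional $G_n$ of $u_n$ such that
\begin{equation}\label{optimality}
Q_n(u_n,v)+\n{u_n}G_n(v)=0\quad\text{for all }v\in V_n.
\end{equation}
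Let $Q_{n+1}=Q_n+G_n\otimes G_n$ and $h_n=u_n/\sqrt{Q_{n+1}(u_n)}$. Apply~\eqref{update} with $\phi_n=Q_{n+1}(h_n,\cdot)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{theorem_general}
In every Banach space the regularized process is well defined and satisfies $\n{P_n}\le n$ for all $n$ and all inputs.
\end{theorem}

The functionals $\phi_0,\ldots,\phi_{n-1}$ are independent and lie in the span of $G_0,\ldots,G_{n-1}$. So $P_nx$ is the element of $V_n$ that interpolates $x$ on $G_0,\ldots,G_{n-1}$, as in the generalized EIM (see~\cite{MMT}).

\subsection{A process for $L_p$-spaces}
Let $\X=L_p$ over any measure space. For $p=2$ the classical process has $\n{P_n}=1$, so we assume $p\ne2$. Lewis' projector is orthogonal with respect to a weight $S^{p-2}$, where $S$ is the square function of an extremal basis of the subspace. We borrow this weight, but build the square function one term at a time and never revise the earlier terms. Expressions containing a negative power of a square function are taken to be zero where that function vanishes.

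\begin{definition}[{\bf Square function process}]\label{def_square}
Set $S_0=0$ and proceed as follows for $n=0,1,\ldots$

\smallskip\noindent
{\bf Step $n$ for $1<p<2$.} Let $\nu_n(0)=0$, and for $u\ne0$ let $\nu_n(u)$ be the solution $t>0$ of
\begin{equation}\label{scalar}
\int(u/t)^2\big(S_n^2+(u/t)^2\big)^{p/2-1}=1.
\end{equation}
Apply~\eqref{update} with
\[
g_n=\frac{\R_nf_n}{\nu_n(\R_nf_n)},\qquad S_{n+1}^2=S_n^2+g_n^2,\qquad \phi_n(x)=\int(\R_nx)\,g_nS_{n+1}^{p-2}.
\]

\smallskip\noindent
{\bf Step $n$ for $2<p<\infty$.} Among the functions $h=\lambda f_n+v$ with $\lambda>0$ and $v\in V_n$, find the minimizer $h_n$ of
\begin{equation}\label{convex}
\frac1p\int(S_n^2+h^2)^{p/2}-\ln\lambda.
\end{equation}
Apply~\eqref{update} with
\[
S_{n+1}^2=S_n^2+h_n^2,\qquad \phi_n(x)=\int x\,h_nS_{n+1}^{p-2}.
\]
\end{definition}

The integral in~\eqref{scalar} is continuous in $u/t\in L_p$, is at most $\n{u/t}_p^p$, and decreases strictly from $\infty$ to $0$ as $t$ grows. Hence $\nu_n$ is well defined and continuous, and $\phi_n(g_n)=1$. The function~\eqref{convex} is strictly convex and tends to infinity as $\lambda\to0$ or $\n h_p\to\infty$, so its minimizer exists. Differentiating in the directions $v\in V_n$ and $h_n$ gives $\phi_n(v)=0$ and $\phi_n(h_n)=1$.

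\begin{theorem}\label{theorem_Lp}
Let $1<p<\infty$, $p\ne2$. For all $n$ and all inputs the square function process satisfies
\[
\n{P_n}\le4\big((p^*-1)\,n\big)^{|\frac12-\frac1p|}=4\kappa\,n^\mu.
\]
Moreover, for all $x\in L_p$ and all scalars $a_k$,
\begin{align}
\Big(\sum_{k<n}\phi_k(x)^2\Big)^{1/2}&\le4\kappa\n x_p&&\text{if }p<2,\label{bessel_small}\\
\Big\|\sum_{k<n}a_kg_k\Big\|_p&\le4\Big(\sum_{k<n}a_k^2\Big)^{1/2}&&\text{if }p>2.\label{bessel_large}
\end{align}
\end{theorem}

The bound passes to subspaces of $L_p$, for example to the Sobolev spaces $W^{k,p}$. It also applies to discretizations of $L_1$ and $L_\infty$, because the norms of $\ell_1^N$ and $\ell_\infty^N$ are each within a factor $e$ of an $\ell_p^N$-norm with $p^*=\ln N$.

\begin{corollary}\label{corollary_discrete}
If $N\ge8$ and $n\le N$, then $\Lambda_n(\ell_1^N)$ and $\Lambda_n(\ell_\infty^N)$ are at most $4e\sqrt{n\ln N}$.
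\end{corollary}

\subsection{Optimality of the processes}
The next theorem shows that the bound of Theorem~\ref{theorem_general} is exact, and that the better of our two processes is optimal in $L_p[0,1]$ up to an absolute factor.

\begin{theorem}\label{theorem_lower}
For every $n\ge1$ we have $\Lambda_n(L_1[0,1])=n$, and for $1<p<\infty$
\[
\frac1{16}\min\{n,\kappa\,n^\mu\}\le\Lambda_n(L_p[0,1])\le\min\{n,4\kappa\,n^\mu\}.
\]
\end{theorem}

\begin{corollary}\label{corollary_universal}
If $\X$ contains an isometric copy of $L_1[0,1]$, then $\Lambda_n(\X)=n$. In particular this holds for $C[0,1]$, $L_\infty[0,1]$ and $\ell_\infty$.
\end{corollary}

For fixed $p$, a lower bound of order $n^\mu$ already follows from Sobczyk's badly complemented subspaces~\cite{S}. The factor $\kappa$ and the value $n$ cannot be obtained in that way, since every single subspace admits a projector of norm at most $n^\mu\le\sqrt n$. They are the cost of not knowing the future vectors.

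\subsection{Relations to smoothness}
A Banach space is superreflexive if and only if it has an equivalent uniformly smooth norm. By Pisier's theorem~\cite{P}, this norm can be chosen so that $\rho(u)\le c_\rho u^s$ for some $s\in(1,2]$. In the estimate of~\cite{DW} smoothness affects only the base of an exponential. For optimal processes it decides whether the growth is linear.

\begin{theorem}\label{theorem_superreflexive}
Let $\X$ be an infinite-dimensional Banach space.
\begin{enumerate}
\item[\normalfont1.] If $\rho(u)\le c_\rho u^s$ with $1<s\le2$, then there is a process with $\n{P_n}\le C\,n^{1-(s-1)/10}$ for all $n$ and all inputs, where $C$ depends only on $c_\rho$.
\item[\normalfont2.] If $\X$ is not superreflexive, then $\Lambda_n(\X)\ge n/40$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For an infinite-dimensional Banach space $\X$ the following are equivalent:
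\begin{enumerate}
\item[\normalfont(a)] $\X$ is superreflexive;
\item[\normalfont(b)] $\Lambda_n(\X)=O(n^{1-\epsilon})$ for some $\epsilon>0$;
\item[\normalfont(c)] $\Lambda_n(\X)<n/40$ for some $n$.
\end{enumerate}
\end{corollary}

\section{The Stabilized Natural Greedy Algorithm}\label{section_snga}

The upper bounds of Section~\ref{section_processes} hold for all inputs, so each vector may be selected with the help of the current projector. Let $\F\subset\X$ be compact. As in~\cite{DW}, we assume that its span is infinite dimensional, so that the algorithm does not terminate.

\begin{definition}[{\bf Stabilized Natural Greedy Algorithm}]
Fix the regularized process or, in $L_p$, the square function process. Proceed as follows for $n=0,1,\ldots$
\begin{enumerate}
\item[{\bf Step $n$.}] Select $f_n\in\F$ maximizing $\nu_n(\R_nf)$ for the square function process with $p<2$, and maximizing $\n{\R_nf}$ in the other cases. Then perform step $n$ of the process.
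\end{enumerate}
\end{definition}

\subsection{Convergence of the Stabilized Natural Greedy Algorithm}
We compare the errors
\[
\sigma_n=\sup_{f\in\F}\dist(f,V_n),\qquad \tau_n=\sup_{f\in\F}\n{f-P_nf}
\]
with the Kolmogorov widths and their geometric means
\[
d_n=\inf_{\dim X_n\le n}\ \sup_{f\in\F}\dist(f,X_n),\qquad \bar d_n=\Big(\prod_{j=1}^nd_{\lfloor j/2\rfloor}\Big)^{1/n}.
\]
Clearly $\sigma_n\le\tau_k$ for all $k\le n$.

\begin{theorem}\label{theorem_greedy}
There is an absolute constant $C$ such that the following estimates hold for all $n\ge1$.
\begin{enumerate}
\item[\normalfont1.] With the square function process in $L_p$, $1<p<2$,
\[
\tau_n\le C\kappa^2n^\mu\,\bar d_n.
\]
\item[\normalfont2.] With the square function process in $L_p$, $2<p<\infty$,
\[
\min_{k<n}\tau_k\le C\kappa\,n^\mu\,\bar d_n\quad\text{and}\quad\tau_n\le C\kappa^2n^{2\mu}\,\bar d_n.
\]
\item[\normalfont3.] With the regularized process in any Banach space,
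\[
\min_{k<n}\tau_k\le Cn\,\bar d_n\quad\text{and}\quad\tau_n\le Cn^2\,\bar d_n.
\]
\end{enumerate}
\end{theorem}

If $d_n\le A(n+1)^{-\alpha}$, then $n!\ge(n/e)^n$ gives $\bar d_n\le A(2e/n)^\alpha$. This yields the following rates.

\begin{corollary}
Let $\F\subset L_p$ satisfy $d_n\le A(n+1)^{-\alpha}$ for all $n\ge0$, where $\alpha>0$, and use the square function process. Then, with $B=B(p,\alpha)$,
\begin{align*}
&\sigma_n\le\tau_n\le AB\,n^{\mu-\alpha}&&\text{if }1<p<2,\\
&\sigma_n\le\min_{k<n}\tau_k\le AB\,n^{\mu-\alpha},\quad\tau_n\le AB\,n^{2\mu-\alpha}&&\text{if }2<p<\infty.
\end{align*}
\end{corollary}

The power $n^{\mu-\alpha}$ is the one obtained in~\cite{W} for best approximation from the subspaces of the OGA. Here it is reached by linear projectors of controlled norm, and no basis constant enters. The last step of the proof is a determinant argument of the kind used in~\cite{DPW}. Gilles~\cite{G} used such an argument to bound the smallest of the first $n$ residuals of pivoted LU. Our estimates for every iterate rest on the stability results of Section~\ref{section_processes}.

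\subsection{Computational complexity}
As in the NGA, the remainders of a finite training set are updated by one rank-one correction per iteration. For $1<p<2$ the only additional work is the monotone scalar equation~\eqref{scalar}, which replaces the evaluation of a norm. For $p>2$, and for the regularized process, an iteration involves a single convex problem with at most $n+1$ unknowns. The OGA solves a problem of that size for every element of the training set.

\subsection{Comments on the Empirical Interpolation Method}
In the uniform norm our functionals are in general not point evaluations. This is unavoidable: in $\ell_\infty$ every sequential choice of nested interpolation nodes can be forced to give $\n{P_n}\ge2^n-1$.

Indeed, suppose that $P_nx$ equals a constant $m_n(x)$ on an infinite set $A_n\subset\mathbb N$ containing no nodes, where the functional $m_n$ is supported on the nodes. This holds for $A_0=\mathbb N$ and $m_0=0$. Split $A_n$ into two infinite parts, and let $f_n$ equal $1$ on one part, $-1$ on the other, and $0$ elsewhere. Then $\R_nf_n=f_n$, so the next node $z$ must lie in $A_n$. Let $A_{n+1}$ be the part that does not contain $z$. On it $P_{n+1}x$ equals $m_{n+1}(x)=2m_n(x)-x(z)$, and thus $\n{m_{n+1}}=2\n{m_n}+1$.

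\subsection{Concluding remarks}
The exponential instability of the NGA comes from its choice of functionals, and can be removed without giving up linearity or rank-one updates. We leave two questions open. First, we do not claim that the exponent in part~1 of Theorem~\ref{theorem_superreflexive} is sharp. Is $\Lambda_n(\X)=O(n^{1/s-1/r})$ whenever $\X$ has smoothness of power type $s$ and convexity of power type $r$? Theorem~\ref{theorem_Lp} confirms this for $L_p$. Second, we do not know whether the factor $n^{2\mu}$ in part~2 of Theorem~\ref{theorem_greedy} can be replaced by $n^\mu$.

\appendix

\section{Proofs of main results}\label{section_proofs}

\subsubsection*{Proof of Lemma~\ref{lemma_nga}}
We begin with the example for the original algorithm.

\begin{proof}
Let $\xi$ be a function with $\int\xi=0$ and $\n\xi_p=1$ that takes two values of different moduli. Since $p\ne2$, the number $c=\int|\xi|^{p-2}\xi$ is nonzero, and $b=\n{1-c\xi}_p>1$ by the strict Jensen inequality. Take independent copies $\xi_0,\xi_1,\ldots$ of $\xi$ on $[0,1]$ and put
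\[
y_n=\prod_{k<n}(1-c\xi_k),\qquad g_n=b^{-n}y_n\xi_n.
\]
By independence, $\n{y_n}_p=b^n$, $\n{g_n}_p=1$, $F_{g_n}(y_n)=cb^n$, and $F_{g_k}(g_n)=0$ for $k<n$. The last property shows that on $\F=\{2^{-n}g_n\}_{n\ge0}\cup\{0\}$ the NGA produces exactly $g_0,g_1,\ldots$ Since $y_n-F_{g_n}(y_n)g_n=y_{n+1}$, we obtain $\R_n1=y_n$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{theorem_general}}
We use a version of Bessel's inequality for an increasing sequence of inner products. Similar telescoping arguments are standard for adaptive gradient methods, which also build weights from accumulated squares (see~\cite{DHS}).

\begin{lemma}\label{lemma_energy}
Let $0=Q_0\le Q_1\le\dots\le Q_n$ be forms. Suppose that for $k<n$ a process uses $\phi_k=Q_{k+1}(h_k,\cdot)$, where $h_k\in V_{k+1}$ and $Q_{k+1}(h_k)=1$. Then for every $x\in\X$ there are scalars $a_k$ such that
\[
P_nx=\sum_{k<n}a_kh_k\quad\text{and}\quad\sum_{k<n}a_k^2\le Q_n(x).
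\]
\end{lemma}

\begin{proof}
Put $x_n=x$, and for $k=n-1,\ldots,0$ let $a_k=\phi_k(x_{k+1})$ and $x_k=x_{k+1}-a_kh_k$. By~\eqref{right_update} we have $\R_{k+1}x_{k+1}=\R_kx_k$. Hence $\R_nx=x_0$ and $P_nx=\sum a_kh_k$. Since $Q_{k+1}(h_k,x_k)=0$,
\[
Q_{k+1}(x_{k+1})=a_k^2+Q_{k+1}(x_k)\ge a_k^2+Q_k(x_k).
\]
It remains to sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem_general}]
The minimizer $u_n$ exists because $V_n$ is finite dimensional, and $u_n\ne0$ because $f_n\notin V_n$. The one-sided derivative
\[
D(x)=\lim_{t\downarrow0}\frac{\n{u_n+tx}-\n{u_n}}t
\]
is sublinear, with $D(x)\le\n x$ and $D(\pm u_n)=\pm\n{u_n}$. Minimality gives $-Q_n(u_n,v)/\n{u_n}\le D(v)$ for $v\in V_n$. By the Hahn--Banach theorem the left side extends to a linear functional $G_n\le D$ on $\X$. This is a norming functional of $u_n$ that satisfies~\eqref{optimality}.

Condition~\eqref{optimality} says that $Q_{n+1}(u_n,v)=0$ for $v\in V_n$. So $\phi_n$ vanishes on $V_n$, and $\phi_n(h_n)=1$. Furthermore, $Q_{n+1}(u_n)\ge G_n(u_n)^2=\n{u_n}^2$, which gives $\n{h_n}\le1$. Since $Q_n(x)\le n\n x^2$, Lemma~\ref{lemma_energy} yields
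\[
\n{P_nx}\le\sum_{k<n}|a_k|\le\sqrt{n\,Q_n(x)}\le n\n x.\qedhere
\]
\end{proof}

\subsubsection*{Proof of Theorem~\ref{theorem_Lp}}
Lemma~\ref{lemma_energy} discards the terms caused by the change of the inner product. The next lemma, which is our main estimate, keeps these terms and shows that in $L_q$ they control the norm.

\begin{lemma}\label{lemma_key}
Let $2<q<\infty$, $\mu=1/2-1/q$ and $K>0$. Let $h_0,\ldots,h_{n-1}$ and $0\le T_1\le\dots\le T_n$ be functions in $L_q$, put $w_k=T_k^{q-2}$, and assume that
\[
\sum_{j\le k}h_j^2\le K^2T_{k+1}^2\quad\text{and}\quad\int w_{k+1}h_k^2=1\qquad(0\le k<n).
\]
For $y\in L_{q'}$ define $y_0=y$, $c_k=\int y_kh_k$ and $y_{k+1}=y_k-c_kw_{k+1}h_k$. Then
\[
\Big(\sum_{k<n}c_k^2\Big)^{1/2}\le4K^{2\mu}\n y_{q'},\qquad\n{y-y_n}_{q'}\le4K^{2\mu}\Big(\int T_n^q\Big)^\mu\n y_{q'}.
\]
\end{lemma}

\begin{proof}
Write $|c|^2=\sum c_k^2$; we may assume that $|c|>0$. Put
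\[
m_k=y-y_k=\sum_{j<k}c_jw_{j+1}h_j,\qquad z=\sum_{k<n}c_kh_k,\qquad E=\sum_{k<n}c_kh_k(m_k+m_{k+1}).
\]
Since $|w_{j+1}h_j|\le KT_n^{q-1}$, we have $m_k\in L_{q'}$ and $E\in L_1$. From $\int h_km_k=\int h_ky-c_k$ and $\int h_km_{k+1}=\int h_ky$ we obtain
\begin{equation}\label{energy_identity}
\int E+|c|^2=2\int yz.
\end{equation}

We now estimate $z$ pointwise in terms of $E$. Where $T_n=0$, the functions $z$, $E$ and $m_n$ vanish. Fix a point with $T_n>0$, and let $k_0\ge1$ be the first index with $T_{k_0}>0$ at this point. Define
\[
\delta_k=\frac1{w_k}-\frac1{w_{k+1}}\quad(k_0\le k<n),\qquad\delta_n=\frac1{w_n}.
\]
These numbers are nonnegative, and $\sum_{k\ge i}\delta_k=1/w_i$ for $i\ge k_0$. We have $h_k=0$ for $k<k_0-1$, so $m_{k_0-1}=0$. For $k\ge k_0-1$ we have $c_kh_k=(m_{k+1}-m_k)/w_{k+1}$. Summation by parts gives
\begin{equation}\label{abel}
E=\sum_{k=k_0-1}^{n-1}\frac{m_{k+1}^2-m_k^2}{w_{k+1}}=\sum_{k=k_0}^n\delta_km_k^2\ge\frac{m_n^2}{w_n}.
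\end{equation}

We claim that for every $t>0$
\begin{equation}\label{splitting}
|z|\le K|c|\,t+\sqrt E\;t^{1-q/2}.
\end{equation}
Let $l$ be the number of indices $k\in\{1,\ldots,n\}$ with $T_k\le t$. By the Cauchy--Schwarz inequality, $\sum_{j<l}|c_jh_j|\le K|c|t$, which proves the claim if $l=n$. If $l<n$, then $w_{l+1}>t^{q-2}$, and changing the order of summation gives
\[
\sum_{k>l}\delta_km_k=\sum_{j<l}c_jh_j\frac{w_{j+1}}{w_{l+1}}+\sum_{j\ge l}c_jh_j.
\]
Therefore
\[
z=\sum_{j<l}c_jh_j\Big(1-\frac{w_{j+1}}{w_{l+1}}\Big)+\sum_{k>l}\delta_km_k.
\]
The first sum is at most $K|c|t$ in modulus. By the Cauchy--Schwarz inequality and~\eqref{abel}, the second is at most $\sqrt{E/w_{l+1}}$. This proves~\eqref{splitting}.

Choose $t^{q/2}=\sqrt E/(K|c|)$, or let $t\to0$ if $E=0$. We get $|z|\le2(K|c|)^{1-2/q}E^{1/q}$. With $A^2=\int E+|c|^2$ it follows that
\[
\n z_q\le2K^{2\mu}|c|^{1-2/q}\Big(\int E\Big)^{1/q}\le2K^{2\mu}A.
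\]
Now~\eqref{energy_identity} gives $A^2\le4K^{2\mu}A\n y_{q'}$, that is, $A\le4K^{2\mu}\n y_{q'}$. The first assertion follows because $|c|\le A$. For the second, \eqref{abel} gives $|m_n|\le\sqrt E\,T_n^{q\mu}$, and H\"older's inequality with $1/q'=1/2+\mu$ yields $\n{m_n}_{q'}\le A(\int T_n^q)^\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem_Lp}]
Let $1<p<2$ and put $\psi_k=g_kS_{k+1}^{p-2}$. Since $S_k^p\ge S_k^2S_{k+1}^{p-2}$, we have $S_{k+1}^p-S_k^p\le g_k^2S_{k+1}^{p-2}$. The right side has integral one, so
\begin{equation}\label{mass}
\int S_n^p\le n.
\end{equation}
By concavity of $t\mapsto t^{p-1}$,
\[
\psi_k^2=(S_{k+1}^2-S_k^2)(S_{k+1}^2)^{p-2}\le\frac{S_{k+1}^{2p-2}-S_k^{2p-2}}{p-1}.
\]
Take $q=p'$, $h_k=\psi_k$, $T_k=S_k^{p-1}$ and $K^2=1/(p-1)=p^*-1$. Then $w_k=S_k^{2-p}$, $w_{k+1}\psi_k=g_k$ and $\int g_k\psi_k=1$, so Lemma~\ref{lemma_key} applies. Its recursion is that of the process: $y_k=\R_ky$ and $c_k=\phi_k(y)$. Since $T_n^q=S_n^p$ and $K^{2\mu}=\kappa$, the lemma and~\eqref{mass} give~\eqref{bessel_small} and $\n{P_n}\le4\kappa n^\mu$.

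Let $p>2$. Convexity of $t\mapsto t^{p/2}$ gives $S_{k+1}^p-S_k^p\le\frac p2h_k^2S_{k+1}^{p-2}$, so
\begin{equation}\label{mass_large}
\int S_n^p\le pn/2\le(p^*-1)\,n.
\end{equation}
Apply Lemma~\ref{lemma_key} with $q=p$, $T_k=S_k$ and $K=1$. Taking adjoints in~\eqref{right_update} shows that $y_k=\R_k^*y$, and hence $c_k=\int y\,\R_kh_k=\int yg_k$. The first assertion of the lemma is therefore the dual form of~\eqref{bessel_large}. The second gives $\n{P_n}=\n{P_n^*}\le4\kappa n^\mu$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{theorem_lower}}
We use Lyapunov's convexity theorem~\cite{Ly} in the following form. Given finitely many signed measures with integrable densities on $[0,1]$, a measurable set $\Omega$, and $0<\theta<1$, there is a subset of $\Omega$ on which each measure takes $\theta$ times its value on $\Omega$. This allows us to place the future vectors on a set that the functionals chosen so far do not distinguish from the rest of $\Omega$. The test functions below are modeled on the classical ones that show the Haar system to be conditional in $L_1$.

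\begin{proof}
The upper bounds follow from Theorems~\ref{theorem_general} and~\ref{theorem_Lp}, and from the classical process if $p=2$. For the lower bounds let $1\le p<\infty$, with $1/p^*=0$ if $p=1$. Fix $0<\theta<1$, an integer $J\ge1$, and an $m$-dimensional subspace $Y\subset\ell_p^N$. We work in $L_p([0,1];\ell_p^N)$, which is isometric to $L_p[0,1]$, and write $u\otimes a$ for the function $t\mapsto u(t)a$. For a bounded finite-rank operator $T$ and a fixed $x$, the coordinates of $B\mapsto T(1_Bx)$ are measures with integrable densities.

Fix any process. We choose its input in $J$ rounds, together with sets $[0,1]=\Omega_1\supset\dots\supset\Omega_{J+1}$ and functions $\xi_j$ that equal $\pm1$ on $\Omega_j$ and vanish elsewhere.

In round $j$, partition $\Omega_j$ into cells according to the values of $\xi_1,\ldots,\xi_{j-1}$. Lyapunov's theorem with the fraction $1/2$ provides $\xi_j$ that has mean zero on every cell and satisfies $P_{(j-1)m}(\xi_j\otimes a)=0$ for all $a\in\ell_p^N$. Give the process a basis of $\xi_j\otimes Y$ as its next $m$ vectors. They lie in the kernel of $P_{(j-1)m}$, so they are independent of the earlier vectors, and
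\[
\Pi_j=P_{jm}-P_{(j-1)m}
\]
is a projector onto $\xi_j\otimes Y$. Hence $\Pi_j(\xi_j\otimes a)=\xi_j\otimes\pi_ja$ for some projector $\pi_j$ from $\ell_p^N$ onto $Y$. To finish the round, choose $\Omega_{j+1}\subset\Omega_j$ that takes the fraction $\theta$ of each cell determined by $\xi_1,\ldots,\xi_j$, and also the fraction $\theta$ of each measure $B\mapsto\Pi_i(\xi_i1_B\otimes a)$ with $i\le j$ and $a\in\ell_p^N$.

By construction $|\Omega_j|=\theta^{j-1}$. On each of the sets $\Omega_{j+1}$ and $\Omega_j\setminus\Omega_{j+1}$, the vector $(\xi_1,\ldots,\xi_j)$ is uniformly distributed over $\{-1,1\}^j$. Moreover,
\begin{equation}\label{hiding}
\Pi_j(\xi_j1_{\Omega_l}\otimes a)=\theta^{l-j}\,\xi_j\otimes\pi_ja\qquad(j\le l\le J+1).
\end{equation}
For $\varepsilon\in\{-1,1\}^J$ define
\[
u_\varepsilon=\sum_{j=1}^J\varepsilon_j\xi_j1_{\Omega_j\setminus\Omega_{j+1}},\qquad v_\varepsilon=\theta^{-J}1_{\Omega_{J+1}}\prod_{j=1}^J(1+\varepsilon_j\xi_j).
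\]
Then $|u_\varepsilon|\le1$, and $v_\varepsilon$ is the uniform probability density on a set of measure $(\theta/2)^J$. So $\n{v_\varepsilon}_r=(2/\theta)^{J(1-1/r)}$. Writing $\E$ for the average over $\varepsilon$, we have
\begin{align}
\int\xi_ju_\varepsilon&=\varepsilon_j(1-\theta)\theta^{j-1},&\E\,\varepsilon_jv_\varepsilon&=\theta^{-J}\xi_j1_{\Omega_{J+1}},\label{test_one}\\
\int\xi_jv_\varepsilon&=\varepsilon_j,&\E\,\varepsilon_ju_\varepsilon&=\xi_j1_{\Omega_j\setminus\Omega_{j+1}}.\label{test_two}
\end{align}
Let $a\in\ell_p^N$ and $b\in\ell_{p'}^N$. Since $\Pi_j$ takes values in $\xi_j\otimes Y$, combining~\eqref{hiding} with~\eqref{test_one} and with~\eqref{test_two} gives, respectively,
\begin{align*}
\E\,\langle\Pi_j(v_\varepsilon\otimes a),u_\varepsilon\otimes b\rangle&=(1-\theta)\theta^{j-1}\theta^{-J}\theta^{J+1-j}\langle\pi_ja,b\rangle=(1-\theta)\langle\pi_ja,b\rangle,\\
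\E\,\langle\Pi_j(u_\varepsilon\otimes a),v_\varepsilon\otimes b\rangle&=(1-\theta)\langle\pi_ja,b\rangle.
\end{align*}
Sum over $j$, using the first identity if $p\le2$ and the second if $p>2$. We obtain
\begin{equation}\label{amplification}
\n{P_{Jm}}\ge(1-\theta)\,(\theta/2)^{J/p^*}J\,\n\pi,
\end{equation}
where $\pi=J^{-1}\sum_j\pi_j$ is again a projector from $\ell_p^N$ onto $Y$.

For $p=1$ take $N=m=1$ and $J=n$. Then $\n{P_n}\ge(1-\theta)n$, and $\theta$ can be arbitrarily small.

For $1<p<\infty$ take $\theta=1/2$ and $J=\min\{n,\lfloor p^*\rfloor\}$. Let $m$ be the largest power of two not exceeding $n/J$, and let $N=2m>n/J$. We use Sobczyk's subspace~\cite{S}. Let $H$ be the $N\times N$ Sylvester--Hadamard matrix, scaled to have entries $\pm N^{-1/2}$. It is symmetric and orthogonal with trace zero, so $Y=\ker(I-H)$ has dimension $m$. Since $H\pi=\pi$, with $e_i$ denoting the coordinate vectors we get
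\[
m=\tr(H\pi)=\sum_i\langle\pi e_i,He_i\rangle=\sum_i\langle\pi He_i,e_i\rangle.
\]
As $\n{He_i}_{p^*}=N^{-\mu}$, one of these two sums gives $m\le N^{1-\mu}\n\pi$. Thus $\n\pi\ge N^\mu/2$, and~\eqref{amplification} yields
\[
\n{P_{Jm}}\ge\tfrac1{16}J^{1-\mu}n^\mu,\qquad Jm\le n.
\]
If $J=n$, the right side is $n/16$. Otherwise $J\ge p^*-1$, and $J^{1-\mu}\ge J^\mu\ge\kappa$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{theorem_superreflexive}}
For the first part we add penalties to the regularized process that keep the vectors $h_k$ from lining up. The penalties are chosen by the familiar method of exponential weights. We use the inequality
\begin{equation}\label{smoothness}
\n{x+y}\le\n x+F_x(y)+2\n x\,\rho(\n y/\n x),\qquad x\ne0
\end{equation}
(see~\cite[Lemma~6.1]{T}).

\begin{proof}[Proof of part 1]
Suppose that before some steps of the regularized process we add an extra form $W$ to the current form. The proof of Theorem~\ref{theorem_general} still gives $\n{h_k}\le1$, and Lemma~\ref{lemma_energy} still applies. In addition, $W(h_k)\le Q_{k+1}(h_k)=1$ for all vectors $h_k$ constructed afterwards.

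Let $\delta=(s-1)/5$. Divide the steps into consecutive stages of lengths $1,2,4,\ldots$ Divide the stage of length $L=2^i$ into $J=L/\Delta$ blocks of length $\Delta=2^{\lfloor\delta i\rfloor}$, and put $\lambda=\Delta^{-1/2}$. Within this stage let $M_j=\sum\varepsilon_kh_k$, where $k$ runs over the first $j$ blocks and the $\varepsilon_k$ are independent uniform signs. Put $Z_j=\E\,e^{\lambda\n{M_j}}$, so that $Z_0=1$. Before block $j+1$ we add the form
\[
W_j=\frac\Delta{Z_j}\,\E\Big[1_{\{\n{M_j}\ge\sqrt L\}}\,e^{\lambda\n{M_j}}\,F_{M_j}\otimes F_{M_j}\Big].
\]
It is a finite average determined by the earlier steps, and $W_j(x)\le\Delta\n x^2$.

Let $U=M_{j+1}-M_j$, so that $\n U\le\Delta$. If $\n{M_j}<\sqrt L$, then $\n{M_{j+1}}\le\sqrt L+\Delta$. Otherwise~\eqref{smoothness} gives
\[
\n{M_{j+1}}\le\n{M_j}+F_{M_j}(U)+\eta,\qquad\eta=2c_\rho\Delta^sL^{(1-s)/2}.
\]
In the latter case average over the signs of block $j+1$. Since $\lambda^2\Delta=1$,
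\[
\E_U\,e^{\lambda F_{M_j}(U)}\le\exp\Big(\frac{\lambda^2}2\sum_kF_{M_j}(h_k)^2\Big)\le1+\lambda^2\sum_kF_{M_j}(h_k)^2,
\]
where the sums run over that block. Now average over $M_j$ and use $\sum_kW_j(h_k)\le\Delta$. We get
\[
Z_{j+1}\le e^{\lambda(\sqrt L+\Delta)}+e^{\lambda\eta}(1+\lambda^2)Z_j,
\]
and therefore
\[
\ln Z_J\le\ln(J+1)+\lambda(\sqrt L+\Delta)+J(\lambda\eta+\lambda^2).
\]

On the other hand, for $F\in\X^*$ with $\n F\le1$ we have $Z_J\ge\prod_k\cosh(\lambda F(h_k))$, where $k$ now runs over the whole stage. Since $\ln\cosh t\ge t^2/3$ for $|t|\le1$,
\begin{align*}
\sum_kF(h_k)^2&\le3\Big(\Delta\ln(L+1)+\sqrt\Delta\,(\sqrt L+\Delta)+2c_\rho\Delta^{s-1/2}L^{1-5\delta/2}+\frac L\Delta\Big)\\
&\le C_1L^{1-\delta}.
\end{align*}
Here we used $L^\delta/2\le\Delta\le L^\delta$, $\delta\le1/5$ and $s\le2$. The same estimate holds for an unfinished stage, as we see by setting the missing vectors $h_k$ equal to zero.

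The stages that meet the first $n$ steps have lengths at most $n$ and total length less than $2n$. Hence $\sum_{k<n}F(h_k)^2\le C_2n^{1-\delta}$ and $Q_n(x)\le3n\n x^2$. By Lemma~\ref{lemma_energy} and the Cauchy--Schwarz inequality, $|F(P_nx)|\le\sqrt{3C_2}\,n^{1-\delta/2}\n x$.
\end{proof}

For the second part we need two known results. By a theorem of James~\cite{J} (see also~\cite[Part~4]{B}), if $\X$ is not superreflexive, then for every $N$ there are $z_1,\ldots,z_N\in\X$ and $y_1,\ldots,y_N\in\X^*$ with
\begin{equation}\label{james}
\n{z_i}\le1,\qquad\n{y_j}\le2,\qquad y_j(z_i)=\begin{cases}1,&i\le j,\\0,&i>j.\end{cases}
\end{equation}
By the K\H ov\'ari--S\'os--Tur\'an theorem~\cite{KST}, for given $\epsilon>0$ and $L$ and all sufficiently large $M$, every subset of density at least $\epsilon$ in a product of two $M$-element sets contains a product of two $L$-element sets.

\begin{proof}[Proof of part 2]
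Fix $n$ and a process. We may assume that $\n{P_k}\le n$ for all $k\le n$ and all inputs, since otherwise the required bound holds for this process. Given a system~\eqref{james} and an input, put
\[
\Sigma_k(i,j)=y_j(P_kz_i)-y_i(P_kz_j).
\]
We prove the following statement by induction on $k\le n$. For every $L$ there are a system~\eqref{james}, an input $f_0,\ldots,f_{k-1}$, and $L$-element index sets $I$ and $J$ with $\max I<\min J$, such that $\Sigma_k\ge k/10$ on $I\times J$. Since $|\Sigma_n|\le4\n{P_n}$, the case $k=n$ proves the theorem. The case $k=0$ is trivial.

Assume the statement for some $k<n$, and fix $L$. Choose $0<\eta\le1/16$ and a large integer $M$ such that $16n(8\eta+1/M)\le1/72$. The vectors $P_kz_i$ lie in the ball of radius $n$ of a $k$-dimensional space. This ball is covered by at most $(1+4n/\eta)^k$ sets of diameter at most $\eta$. Apply the induction hypothesis with sufficiently large sets and then the pigeonhole principle. We obtain $I$ and $J$ of size $4M$ for which, in addition, both $\{P_kz_i\}_{i\in I}$ and $\{P_kz_j\}_{j\in J}$ have diameter at most $\eta$.

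Split $I$ and $J$ into consecutive blocks $I_1,\ldots,I_4$ and $J_1,\ldots,J_4$ of size $M$. Denote by $z(A)$ the average of $z_i$ over $i\in A$, and take
\[
f_k=\sum_{a=1}^4\gamma_a\big(z(I_a)+z(J_a)\big),\qquad\gamma=(1,-1,-1,1).
\]
Then $\n{P_kf_k}\le4\eta$, so $g=\R_kf_k$ satisfies $|y_j(g)-y_j(f_k)|\le8\eta$ for all $j$. The numbers $y_j(f_k)$ are the partial sums of the coefficients of $f_k$. One of them equals $1$, so $\n g\ge1/4$, and in particular $f_k\notin V_k$. The same description shows that the average of $y_j(g)$ over $j\in I_a$, or over $j\in J_a$, is within $8\eta+1/M$ of $\beta_a$, where
\[
\beta=\big(\tfrac12,\tfrac12,-\tfrac12,-\tfrac12\big).
\]
With indices taken modulo $4$, we have $\beta_{a+1}=\gamma_a/2$ and $\beta_a=-\gamma_{a+1}/2$.

The process responds with $P_{k+1}=P_k+\phi(\cdot)\,g$, where $\phi(f_k)=1$ and $\n\phi\le2n/\n g\le8n$. The increment
\[
D(i,j)=\Sigma_{k+1}(i,j)-\Sigma_k(i,j)=\phi(z_i)\,y_j(g)-\phi(z_j)\,y_i(g)
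\]
satisfies $|D|\le4\n{P_{k+1}-P_k}\le8n$. Its average over $I_a\times J_{a+1}$ is within $1/72$ of
\[
\tfrac12\gamma_a\,\phi(z(I_a))+\tfrac12\gamma_{a+1}\,\phi(z(J_{a+1})).
\]
These four numbers add up to $\phi(f_k)/2=1/2$. So for some $a$ the average of $D$ over $I_a\times J_{a+1}$ is at least $1/8-1/72=1/9$. Consequently $D\ge1/10$ on a subset of $I_a\times J_{a+1}$ of density at least $1/(720n)$. If $M$ was chosen large enough in terms of $n$ and $L$, this subset contains a product of two $L$-element sets. On that product $\Sigma_{k+1}\ge(k+1)/10$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{theorem_greedy}}
The following lemma is a variant of the determinant estimates in~\cite{DPW,G}. We write $\dist_Q$ for the distance in the seminorm $\sqrt Q$.

\begin{lemma}\label{lemma_determinant}
Let $f_0,\ldots,f_{n-1}\in\F$, and let $Q$ be a form with $Q(x)\le\beta^2\n x^2$. Then $\min_{k<n}\dist_Q(f_k,V_k)\le3\beta\,\bar d_n$.
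\end{lemma}

\begin{proof}
Let $s_1\ge\dots\ge s_n$ be the singular values of the map $a\mapsto\sum a_kf_k$ from $\ell_2^n$ into the Hilbert space generated by $Q$. Computing the Gram determinant in two ways gives $\prod_k\dist_Q(f_k,V_k)=\prod_js_j$. The sum $\sum_{j>m}s_j^2$ is the squared Hilbert--Schmidt distance from this map to the maps of rank at most $m$, so it is at most $n\beta^2d_m^2$. Taking $m=\lfloor j/2\rfloor$ gives $s_j^2\le(2n/j)\beta^2d_{\lfloor j/2\rfloor}^2$. Hence $(\prod_js_j)^{1/n}\le\sqrt{2e}\,\beta\,\bar d_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem_greedy}]
In all cases put $t_k=\phi_k(f_k)>0$, so that $\R_kf_k=t_kg_k$.

1. Here $t_k=\max_{f\in\F}\nu_k(\R_kf)$. If $\nu_n(u)=1$ and $S^2=S_n^2+u^2$, then $\int S^p\le n+1$ by the argument for~\eqref{mass}. H\"older's inequality gives
\[
\n u_p\le\Big(\int u^2S^{p-2}\Big)^{1/2}\Big(\int S^p\Big)^\mu\le(n+1)^\mu.
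\]
By homogeneity, $\tau_n\le(n+1)^\mu t_n$.

Next we show that
\begin{equation}\label{monotone}
|\phi_n(x)|\le7\kappa\,\nu_k(\R_kx)\qquad(x\in L_p,\ k\le n).
\end{equation}
Let $\psi_j=g_jS_{j+1}^{p-2}$ and $r_jy=y-(\int y\psi_j)\,g_j$. With $u=\R_kx$ we have
\[
\phi_n(x)=\Phi(u),\qquad\text{where }\ \Phi(y)=\int\psi_n\,(r_{n-1}\cdots r_ky).
\]
We may assume that $\nu_k(u)=1$. Write $u=a+b$, where $a=u1_{\{|u|\le S_k\}}$. Then~\eqref{scalar} implies
\[
\int a^2S_k^{p-2}+\int|b|^p\le2^{1-p/2}\le\sqrt2.
\]
Let $H_j$ be the Hilbert space of functions that vanish where $S_j=0$, with squared norm $\int y^2S_j^{p-2}$. The inclusion $H_j\subset H_{j+1}$ is contractive, $r_j$ is an orthogonal projector in $H_{j+1}$, and $y\mapsto\int y\psi_n$ has norm one on $H_{n+1}$. Hence $|\Phi(a)|\le2^{1/4}$. Lemma~\ref{lemma_key} applies to $\psi_k,\ldots,\psi_n$ and $S_{k+1}^{p-1},\ldots,S_{n+1}^{p-1}$, exactly as in the proof of Theorem~\ref{theorem_Lp}. It gives $|\Phi(b)|\le4\kappa\n b_p\le4\sqrt2\,\kappa$. Adding the two bounds proves~\eqref{monotone}.

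Taking $x=f_n$ in~\eqref{monotone} yields $t_n\le7\kappa\,t_k$ for $k\le n$. The form $Q=\sum_{k<n}\phi_k\otimes\phi_k$ satisfies $\dist_Q(f_k,V_k)\ge t_k$. By~\eqref{bessel_small} we may apply Lemma~\ref{lemma_determinant} with $\beta=4\kappa$. Altogether,
\[
\tau_n\le7\kappa\,(n+1)^\mu\min_{k<n}t_k\le84\,\kappa^2(n+1)^\mu\,\bar d_n.
\]

2. Put $Q_k(x,y)=\int xy\,S_k^{p-2}$. The vector $h_k$ is a $Q_{k+1}$-unit vector that is $Q_{k+1}$-orthogonal to $V_k$, and $f_k\in t_kh_k+V_k$. So for $k<n$
\begin{equation}\label{pivot}
\tau_k=t_k\n{g_k},\qquad t_k=\dist_{Q_{k+1}}(f_k,V_k)\le\dist_{Q_n}(f_k,V_k).
\end{equation}
By~\eqref{bessel_large} we have $\n{g_k}_p\le4$. By H\"older's inequality and~\eqref{mass_large}, Lemma~\ref{lemma_determinant} applies to $Q_n$ with $\beta=\kappa n^\mu$. Thus $\min_{k<n}\tau_k\le12\kappa n^\mu\bar d_n$. By~\eqref{lebesgue},
\begin{equation}\label{last_iterate}
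\tau_n\le(1+\n{P_n})\,\sigma_n\le(1+\n{P_n})\min_{k<n}\tau_k,
\end{equation}
and Theorem~\ref{theorem_Lp} gives the second estimate.

3. Relations~\eqref{pivot} and~\eqref{last_iterate} also hold for the regularized process, for which we can take $\beta=\sqrt n$. Since $Q_k(h_k)\le1$, Lemma~\ref{lemma_energy} gives
\[
\n{g_k}=\n{h_k-P_kh_k}\le1+\sqrt k\le2\sqrt n\qquad(k<n).
\]
Hence $\min_{k<n}\tau_k\le6n\,\bar d_n$, and Theorem~\ref{theorem_general} gives $\tau_n\le6n(n+1)\,\bar d_n$.
\end{proof}

\end{document}
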